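\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}
\newtheorem{axiom}{Axiom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{On Stable Payoff Mechanisms in Large Peer-Assisted Services with Convex Costs:\\ {\slshape A Characterization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Content providers that recruit peers to distribute content must decide how to share the savings. The Shapley value is the customary answer, but with competing providers it may leave no coalition structure stable. We determine which payments avoid this problem in the fluid limit, for continuously differentiable convex costs and finitely many classes of peers. We consider all mechanisms that compute wages from the pooled cost function of a coalition and are additive, symmetric, monotone in marginal contributions and free of deficits. Apart from paying nothing, the mechanisms that guarantee a stable outcome form a one-parameter family: a peer receives his marginal cost reduction when a fraction $u$ of his coalition's peers is present, averaged with density $au^{a-1}$. The family runs from Aumann-Shapley prices ($a=1$) to marginal pricing ($a=\infty$). With an explicit division among the providers, each member makes the grand coalition stable against every coalition bound by the same mechanism. For each remaining mechanism we construct a market with five providers and two classes of peers in which every outcome is blocked. We also give a market with convex costs and twelve classes in which the Aumann-Dr\`eze value has no stable coalition structure for any sufficiently large population. Thus the oscillation that Cho and Yi found in a four-player example persists at large scale.
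\end{abstract}

\section{Introduction}

\subsection{Motivation}

In a peer-assisted service, users lend storage and bandwidth to a content provider and are paid from the cost that they save. A payment scheme should reflect what each peer contributes. It should also survive competition, since another provider can make the same peers an offer.

Misra {\em et al.} \cite{Misra} proposed the Shapley value for a single provider and computed its fluid limit. Cho and Yi \cite{ChoYi} extended the formula to several providers. They studied the Aumann-Dr\`eze (A-D) value \cite{AD}, which applies the Shapley value within each coalition, and found an example with two providers and two peers in which coalitions form and break forever. They left open whether this happens in large systems. As a remedy they adopted the $\chi$ value \cite{Casajus}. It always admits a stable coalition structure, but it weakens the null player axiom, makes payments depend on the costs of rival providers, and need not sustain the grand coalition.

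The underlying question is whether peers can be paid for their contributions to their own coalition in a way that guarantees stability, and if so, how. We answer it for large populations and smooth convex costs, within a class of mechanisms defined by four standard axioms. The answer is a one-parameter family. The single-provider Shapley wage is not in the family, but twice that wage is.

\subsection{Related Work}

Our notion of blocking follows Hart and Kurz \cite{HartKurz}. In general finite games the A-D value may have no stable structure \cite{Tutic}. See Abe \cite{Abe} for a recent comparison of the A-D and $\chi$ values.

The closest characterization is due to Pycia \cite{Pycia}. He considers regular rules that divide the output of a given coalition as a function of that output alone, and shows that those which guarantee stability are the Nash bargaining rules. Related solidarity conditions are given in \cite{GalloInarra,Alcalde}. Such rules do not use marginal contributions. Like the $\chi$ value, they work because the common members of two coalitions never rank them in opposite ways. The mechanisms found here do not have this property: typically a provider prefers a larger team and her peers prefer a smaller one. For unilateral moves, guaranteeing a pure Nash equilibrium forces generalized weighted Shapley values \cite{GMW}. Che, Kim and Kojima \cite{CKK} obtain stable matchings between finitely many firms and a continuum of workers whose preferences, unlike our wages, do not depend on their colleagues.

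Two of our ingredients are known. The integral representation in Lemma~\ref{lem:rep} is that of Samet and Tauman \cite{ST}, which we reprove for concave functions. The formula that emerges from our characterization occurs in labor economics, as the hiring condition of a firm that bargains with its workers in the manner of Stole and Zwiebel \cite{SZ}; see \cite{CMW} for several kinds of labor and \cite{BGM} for the bargaining game. Their observation that such a firm maximizes an averaged profit underlies Theorem~\ref{th:sep}. To our knowledge, it is new that stability forces this formula, and that the formula stabilizes a coalition of several firms.

\subsection{Main Contributions and Organization}

Section~\ref{sec:pre} sets up the model. Costs are continuously differentiable, nonincreasing and convex throughout, and a mechanism is called {\em fair} if it satisfies Axioms \ref{ax:add}--\ref{ax:nd}.

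\begin{enumerate}
\item In Section~\ref{sec:char} we state the main theorem: in the fluid limit, a nonzero fair mechanism guarantees a stable outcome if and only if it is a {\em power mechanism}. We show that these mechanisms sustain the grand coalition. When providers stay separate, they admit an outcome that no single provider can block, and we find its exact worst-case efficiency.
\item In Section~\ref{sec:inst} we give the converse. Every other nonzero fair mechanism fails in some market with five providers and two classes of peers, however the providers merge and divide their profits.
\item In the same section we answer the question of Cho and Yi on oscillation. In a fixed market with five providers and twelve classes, every coalition structure is blocked under the A-D value once the population is large enough.
\end{enumerate}
The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

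\subsection{Markets and Worth}

There are finitely many classes of peers, and class $i\in\{1,\dots,k\}$ has mass $X_i>0$. A {\em team} is a vector $x$ in the box $[0,X]\subset\R^k$. Provider $p$ has operational cost $\Omega_p(x)$ when assisted by $x$. We work with the cost reduction $f_p(x)=\Omega_p(0)-\Omega_p(x)$.

\begin{definition}[Market]
A {\em benefit function} on a box is a continuously differentiable, concave, nondecreasing function that vanishes at $0$. A {\em market} consists of $X$, a finite set $Z$ of providers, and a benefit function $f_p$ on $[0,X]$ for each $p\in Z$.
\end{definition}

As in \cite{ChoYi}, cooperating providers assign their peers optimally. A {\em split} of $x$ among $S\subseteq Z$ is a family of teams $(x_p)_{p\in S}$ with sum $x$. The worth of $S$ with team $x$ is
\[
F_S(x)=\max\Big\{\sum_{p\in S}f_p(x_p)\;\Big|\;(x_p)\text{ is a split of }x\Big\},\qquad F_\emptyset=0 .
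\]

\begin{lem}[Pooling]\label{lem:pool}
Let $S\neq\emptyset$. Given a split of $x$, put $\lambda_i=\max_{p\in S}\partial_if_p(x_p)$. The split is optimal if and only if
\begin{equation}\label{eq:kkt}
\partial_if_p(x_p)=\lambda_i\quad\text{whenever }x_{p,i}>0 .
\end{equation}
In that case $x_p$ maximizes $f_p(y)-\lambda\cdot y$ over $[0,X]$, and $\nabla F_S(x)=\lambda$. Moreover, $F_S$ is a benefit function, and $\nabla F_S(x)$ is jointly continuous in $x$ and in the functions $f_p$ with the $C^1$ norm.
\end{lem}

\subsection{Axioms for Payoff Mechanisms}

A {\em mechanism} assigns a wage vector $w(f,x)\in\R^k$ to every $k$, every $x\in\R^k_{>0}$ and every benefit function $f$ on $[0,x]$. A coalition of providers $S$ with team $x$ pays $w_i(F_S,x)$ to each of its peers of class $i$. Here $F_S$ is restricted to $[0,x]$ and absent classes are deleted. The providers share the {\em residual}
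\[
R(F_S,x)=F_S(x)-w(F_S,x)\cdot x .
\]
Each coalition therefore distributes exactly its worth, and its wages depend only on its pooled benefit function and its team. We place no restriction on how providers divide the residual.

\begin{axiom}[Additivity, ADD]\label{ax:add}
$w(f+g,x)=w(f,x)+w(g,x)$.
\end{axiom}
\begin{axiom}[Symmetry, SYM]
If $f(y)=h(c\cdot y)$ with $c\in\R^k_{>0}$, then $w_i(f,x)=c_i\,w(h,c\cdot x)$.
\end{axiom}
\begin{axiom}[Monotonicity, MON]
If $\partial_if\geq\partial_ig$ on $[0,x]$, then $w_i(f,x)\geq w_i(g,x)$.
\end{axiom}
\begin{axiom}[No Deficit, ND]\label{ax:nd}
$R(f,x)\geq0$.
\end{axiom}

By SYM, peers who supply the same resource are paid the same amount per unit, whatever the unit of measurement. MON is the axiom of Young \cite{Young}. Together with ADD, it implies that null peers receive nothing. We call a mechanism {\em fair} if it satisfies all four axioms.

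\begin{lem}[Representation, after \cite{ST}]\label{lem:rep}
A mechanism is fair if and only if
\begin{equation}\label{eq:rep}
w(f,x)=\int_{[0,1]}\nabla f(ux)\ud\mu(u)
\end{equation}
for a nonnegative measure $\mu$ with $\mu([0,t])\leq t$ for all $t\in[0,1]$.
\end{lem}

The fluid Shapley wage of a single provider \cite{Misra,ChoYi} has $\mathrm{d}\mu=u\ud u$. Giving the provider weight $\omega>0$ yields $u^\omega\ud u$. Aumann-Shapley prices \cite{AS} correspond to Lebesgue measure, and marginal pricing to the point mass $\delta_1$. Deducting a percentage commission from a fair mechanism gives another fair mechanism.

\subsection{Stability}

An {\em outcome} consists of a partition of $Z$, a team for each block with total at most $X$, and provider payoffs $\pi_p$ that add up to the residual in each block. Peers in no team are {\em idle} and earn zero. The outcome is {\em separated} if every block is a singleton. The {\em grand coalition} is the single block $Z$ with team $X$.

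\begin{definition}[Stable Outcome]\label{def:stable}
A nonempty set $S\subseteq Z$ {\em blocks} an outcome with team $y$ if
\begin{enumerate}
\item $R(F_S,y)>\sum_{p\in S}\pi_p$, and
\item for each $i$ with $y_i>0$, the peers of class $i$ who earn strictly less than $w_i(F_S,y)$ have mass at least $y_i$.
\end{enumerate}
An outcome is {\em stable} if no set blocks it, and {\em weakly stable} if no single provider blocks it.
\end{definition}

As in \cite{HartKurz,ChoYi}, a deviating coalition is bound by the mechanism, and all its members must gain strictly. This includes any peers whom a provider retains. Stability does not require full employment or equal wages across coalitions.

\section{Stable Payoff Mechanisms}\label{sec:char}

\subsection{The Characterization}

\begin{definition}[Power Mechanism]
For $1\leq a<\infty$, let $\mathrm{d}\mu_a=au^{a-1}\ud u$, and let $\mu_\infty=\delta_1$. The {\em power mechanism} with exponent $a\in[1,\infty]$ is \eqref{eq:rep} with $\mu=\mu_a$.
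\end{definition}

\begin{theorem}[Characterization]\label{th:main}
For a fair mechanism that is not identically zero, the following are equivalent.
\begin{enumerate}
\item[(i)] In every market, the grand coalition is stable for some division of its residual.
\item[(ii)] Every market has a weakly stable separated outcome.
\item[(iii)] Every market with five providers and two classes has a weakly stable outcome.
\item[(iv)] The mechanism is a power mechanism.
\end{enumerate}
\end{theorem}

Each of (i) and (ii) clearly implies (iii). Theorems \ref{th:grand} and \ref{th:sep} show that (iv) implies (i) and (ii), and Theorem~\ref{th:neg} shows that (iii) implies (iv).

The exponent measures the providers' bargaining power. Since $x\cdot\nabla f(ux)$ is nonincreasing in $u$, the wage bill of a given team is nonincreasing in $a$. It is the entire worth at $a=1$ and the competitive wage bill at $a=\infty$. At $a=2$, every peer receives twice his single-provider Shapley wage.

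There is also an interpretation through outside options, as in \cite{SZ,CMW}. If peers can earn $\underline w$ elsewhere and the provider has weight $a-1$, the weighted Shapley value pays them $\underline w+\int_0^1u^{a-1}(\nabla f(ux)-\underline w)\ud u$. This equals $\underline w$ exactly when $\underline w$ is the power wage.

\subsection{Stability of the Grand Coalition}

Put $\beta=1-1/a$. Let $\mathrm{d}\nu_a=(a-1)u^{a-2}\ud u$ for $1<a<\infty$, and let $\nu_1=\delta_0$ and $\nu_\infty=\delta_1$. The power mechanism satisfies
\begin{equation}\label{eq:key}
u\ud\nu_a=\beta\ud\mu_a,\qquad R(f,x)=\int f(ux)\ud\nu_a(u)-\beta\,w(f,x)\cdot x .
\end{equation}
Indeed, for $1<a<\infty$, integration by parts gives $w(f,x)\cdot x=af(x)-a\int f(ux)\ud\nu_a$. The two extreme cases are immediate.

Let $f_p^*(\lambda)=\max_{y\in[0,X]}\{f_p(y)-\lambda\cdot y\}$ be the competitive profit of $p$ at prices $\lambda$. Let $\lambda(u)=\nabla F_Z(uX)$ be the competitive prices when only a fraction $u$ of the peers is available.

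\begin{theorem}[Stable Grand Coalition]\label{th:grand}
Under the power mechanism with exponent $a$, the grand coalition of any market pays the wages $\bar w=\int\lambda(u)\ud\mu_a(u)$. The payoffs
\[
\pi_p=\int f_p^*(\lambda(u))\ud\nu_a(u)
\]
divide its residual. For every nonempty $S\subseteq Z$ and every team $y$,
\begin{equation}\label{eq:grand}
R(F_S,y)+\beta\,\big(w(F_S,y)-\bar w\big)\cdot y\;\leq\;\sum_{p\in S}\pi_p .
\end{equation}
In particular, this outcome is stable.
\end{theorem}

Both sides thus receive averages of their competitive payoffs over markets in which peers are scarcer. Identical providers are paid equally, and a provider with $f_p=0$ receives nothing. The total worth is the largest possible. For $a<\infty$ the payoffs need not lie in the core, which would let deviators abandon the mechanism.

\subsection{Separate Providers}

Providers who stay separate need not disclose their costs to each other, and they need not agree on the exponent.

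\begin{theorem}[Separate Providers]\label{th:sep}
Let each provider $p$ in a market use a power mechanism with her own exponent $a_p$, and put $G_p(x)=\int u^{-1}f_p(ux)\ud\mu_{a_p}(u)$. Every split $(x_p)$ of $X$ that maximizes $\sum_pG_p(x_p)$ gives a weakly stable separated outcome in which all peers of a class earn the same wage. If all exponents equal $a<\infty$, this split satisfies
\begin{equation}\label{eq:poa}
F_Z(X)\leq\rho(a)\sum_pf_p(x_p),\qquad\rho(a)=1+\frac{(a-1)^{a-1}}{a^a},
\end{equation}
where $0^0=1$. The constant $\rho(a)$ cannot be improved.
\end{theorem}

For $a=\infty$ we have $G_p=f_p$, so the split is efficient. For $a=2$ it achieves at least $4/5$ of the optimal cost reduction. The split for $a=2$ also equalizes the A-D wages, which are half as large. Doubling the A-D wages therefore leaves the equal-wage allocation unchanged and makes it weakly stable.

\section{Instability of the Other Mechanisms}\label{sec:inst}

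\subsection{Markets without Stable Outcomes}

The following example shows what goes wrong with the Shapley wage.

\begin{ex}[Mixed Teams]
Let $f(x)=4s-s^2/2+\eps x_1$, where $s=x_1+x_2$ and $\eps>0$. The Shapley wages are $w_2=2-s/3$ and $w_1=w_2+\eps/2$, and the provider keeps $2s-s^2/6+\eps x_1/2$. Replacing class 2 by class 1 changes neither wage and raises her payoff. Trimming the new team slightly then raises the wages as well. Hence she abandons a mixed team whenever enough peers of class 1 earn at most $w_1$. Under the doubled wages she keeps $s^2/6$, whatever the composition of her team.
\end{ex}

For a general fair mechanism we use the perturbation $\eps x_1s^n$. It makes the provider prefer an unmixed team unless the $n$th moment of $\mu$ takes one particular value, and these values are the moments of a power measure. Four further providers ensure that only a mixed team could be stable.

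\begin{theorem}[No Stable Outcome]\label{th:neg}
Suppose that a fair mechanism is neither zero nor a power mechanism. Then there is a market with five providers, two classes of unit mass and polynomial benefit functions in which every outcome is blocked by a single provider.
\end{theorem}

Power measures have total mass one. The theorem therefore covers every weighted Shapley wage $u^\omega\ud u$ with $\omega>0$. It also covers every commission strictly between $0$ and $100$ percent on a nonzero fair mechanism.

One class would not suffice. With homogeneous peers, the Shapley wage is nonincreasing and the provider's payoff is nondecreasing in the size of the team. In the equal-wage split, a provider can then raise her wage only by shrinking her team, so she cannot block.

\subsection{Oscillation of the A-D Payoff in Large Systems}

When a coalition contains several providers, its A-D wages depend on the worths of its subsets of providers, so Theorem~\ref{th:neg} does not apply directly. We handle this by adding classes of peers that break up every such coalition.

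For a market with $X=(1,\dots,1)$, the {\em game of size $\eta$} has the providers $Z$ and $\eta$ peers of each class. A provider $p$ assisted by $z_i$ peers of each class $i$ saves $\eta f_p(z/\eta)$. The worth of a coalition is the largest total saving over all assignments of its peers to its providers, and is zero if it has no provider.

\begin{theorem}[Oscillation Persists]\label{th:ad}
There is a market with five providers and twelve classes such that, for all sufficiently large $\eta$, the game of size $\eta$ has no stable coalition structure under the A-D value. More precisely, for every partition of the players, some provider and some set of peers all obtain strictly larger A-D payoffs by forming their own coalition.
\end{theorem}

A process that keeps forming blocking coalitions in this game never stops, from any initial state.

\section{Concluding Remarks and Future Work}

With many peers and smooth convex costs, payment by contribution is compatible with a stable and efficient grand coalition. Among nonzero fair mechanisms, stability leaves one parameter free. It sets the peers' share of the savings, and it determines the worst-case loss of the equal-wage outcome when providers stay separate.

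Our positive results concern the fluid limit and assert the existence of stable outcomes. They do not show that blocking dynamics reach these outcomes. It also remains to characterize stable mechanisms without additivity or with nonconvex costs, and to decide whether the conclusion of Theorem~\ref{th:ad} can hold with homogeneous peers when coalitions of several providers may block.

\begin{thebibliography}{99}
\bibitem{Misra} V. Misra, S. Ioannidis, A. Chaintreau, and L. Massouli\'e, ``Incentivizing peer-assisted services: A fluid Shapley value approach,'' in {\em Proc. ACM SIGMETRICS}, 2010.
\bibitem{ChoYi} J. Cho and Y. Yi, ``On the payoff mechanisms in peer-assisted services with multiple content providers: Rationality and fairness,'' arXiv:1104.0458.
\bibitem{AD} R. Aumann and J. Dr\`eze, ``Cooperative games with coalition structures,'' {\em Int. J. Game Theory}, vol. 3, 1974.
\bibitem{Casajus} A. Casajus, ``Outside options, component efficiency, and stability,'' {\em Games Econ. Behav.}, vol. 65, 2009.
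\bibitem{HartKurz} S. Hart and M. Kurz, ``Endogenous formation of coalitions,'' {\em Econometrica}, vol. 51, 1983.
\bibitem{Tutic} A. Tutic, ``The Aumann-Dr\`eze value, the Wiese value, and stability: A note,'' {\em Int. Game Theory Rev.}, vol. 12, 2010.
\bibitem{Abe} T. Abe, ``How outside options are incorporated into payoff distributions,'' arXiv:2609.00799.
\bibitem{Pycia} M. Pycia, ``Stability and preference alignment in matching and coalition formation,'' {\em Econometrica}, vol. 80, 2012.
\bibitem{GalloInarra} O. Gallo and E. Inarra, ``Rationing rules and stable coalition structures,'' {\em Theoretical Economics}, vol. 13, 2018.
\bibitem{Alcalde} J. Alcalde-Unzu, O. Gallo, E. Inarra, and J. D. Moreno-Ternero, ``Solidarity to achieve stability,'' arXiv:2302.07618.
\bibitem{GMW} R. Gopalakrishnan, J. Marden, and A. Wierman, ``Potential games are necessary to ensure pure Nash equilibria in cost sharing games,'' {\em Math. Oper. Res.}, vol. 39, 2014.
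\bibitem{CKK} Y.-K. Che, J. Kim, and F. Kojima, ``Stable matching in large economies,'' {\em Econometrica}, vol. 87, 2019.
\bibitem{ST} D. Samet and Y. Tauman, ``The determination of marginal cost prices under a set of axioms,'' {\em Econometrica}, vol. 50, 1982.
\bibitem{SZ} L. Stole and J. Zwiebel, ``Intra-firm bargaining under non-binding contracts,'' {\em Rev. Econ. Stud.}, vol. 63, 1996.
\bibitem{CMW} P. Cahuc, F. Marque, and E. Wasmer, ``A theory of wages and labor demand with intra-firm bargaining and matching frictions,'' {\em Int. Econ. Rev.}, vol. 49, 2008.
\bibitem{BGM} B. Br\"ugemann, P. Gautier, and G. Menzio, ``Intra firm bargaining and Shapley values,'' {\em Rev. Econ. Stud.}, vol. 86, 2019.
\bibitem{Young} H. P. Young, ``Monotonic solutions of cooperative games,'' {\em Int. J. Game Theory}, vol. 14, 1985.
\bibitem{AS} R. Aumann and L. Shapley, {\em Values of Non-Atomic Games}. Princeton Univ. Press, 1974.
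\bibitem{Owen} G. Owen, ``Multilinear extensions of games,'' {\em Management Science}, vol. 18, 1972.
\end{thebibliography}

\appendix

\subsection{Proof of Lemma \ref{lem:pool}}

If \eqref{eq:kkt} fails, moving a small mass of class $i$ to a provider who attains $\lambda_i$ improves the split. If it holds, concavity gives
\[
f_p(y)\leq f_p(x_p)+\nabla f_p(x_p)\cdot(y-x_p)\leq f_p(x_p)+\lambda\cdot(y-x_p)
\]
for all $y\in[0,X]$. Summing over $p$ shows that the split is optimal and that $F_S(x')\leq F_S(x)+\lambda\cdot(x'-x)$ for all $x'$. Along coordinate $i$ this bound is attained to first order: add mass to a provider who attains $\lambda_i$, or remove mass from one with $x_{p,i}>0$. Hence $\partial_iF_S(x)=\lambda_i$, with one-sided derivatives on the boundary.

Splits range over a compact set, and \eqref{eq:kkt} is preserved under limits of the splits and $C^1$ limits of the functions. This gives the continuity statement. Concavity and monotonicity of $F_S$ follow from its definition. \qed

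\subsection{Proof of Lemma \ref{lem:rep}}

Let the mechanism be fair. The derivatives of benefit functions $h$ on $[0,1]$ form the cone $\mathcal K$ of continuous, nonnegative, nonincreasing functions. By ADD and MON, the map $L(h')=w(h,1)$ extends to an additive, monotone map on $\mathcal K-\mathcal K$. Such a map is linear over the rationals and satisfies $|L(m)|\leq L(1)\|m\|_\infty$. The space $\mathcal K-\mathcal K$ contains all polynomials, so $L$ extends to a positive linear functional on $C[0,1]$. Let $\mu$ be the measure that represents it.

Fix $x\in\R^k_{>0}$. By SYM, \eqref{eq:rep} holds for the benefit functions $h(c\cdot y)$ with $c\in\R^k_{>0}$ and $c\cdot x=1$. By ADD it holds on the set $\mathcal G$ of their finite sums. For $j\geq1$, the powers $(c\cdot y)^j$ span the homogeneous polynomials of degree $j$. Also, $t^j=jt-(jt-t^j)$ is a difference of benefit functions on $[0,1]$. Hence every polynomial that vanishes at $0$ equals $g_1-g_2$ for some $g_1,g_2\in\mathcal G$.

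Given $f$ and $\delta>0$, choose such a polynomial whose partial derivatives are within $\delta$ of those of $f$ on $[0,x]$. Put $\ell(y)=\delta\sum_jy_j$, which lies in $\mathcal G$. Then
\[
\partial_i(f+g_2)\leq\partial_i(g_1+\ell),\qquad\partial_ig_1\leq\partial_i(f+g_2+\ell).
\]
MON and ADD give $|w_i(f,x)-\int\partial_if(ux)\ud\mu|\leq2\delta\mu([0,1])$. Letting $\delta\to0$ proves \eqref{eq:rep}.

Conversely, \eqref{eq:rep} satisfies ADD, SYM and MON for every finite nonnegative $\mu$. The function $m(u)=x\cdot\nabla f(ux)$ belongs to $\mathcal K$, and
\begin{equation}\label{eq:res}
R(f,x)=\int_0^1m(u)\ud u-\int m(u)\ud\mu(u).
\end{equation}
So ND says that this difference is nonnegative on $\mathcal K$. The indicators of the intervals $[0,t]$ are decreasing limits of members of $\mathcal K$, and members of $\mathcal K$ are nonnegative mixtures of these indicators. Thus ND is equivalent to $\mu([0,t])\leq t$ for all $t$. \qed

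\subsection{Proof of Theorem \ref{th:grand}}

The formula for $\bar w$ is \eqref{eq:rep}. By the definitions of $F_S$ and $f_p^*$,
\[
F_S(uy)-u\,\lambda(u)\cdot y\leq\sum_{p\in S}f_p^*(\lambda(u)).
\]
By Lemma~\ref{lem:pool}, equality holds for $(S,y)=(Z,X)$. Integrate against $\nu_a$. By \eqref{eq:key}, the left side becomes
\[
R(F_S,y)+\beta\,w(F_S,y)\cdot y-\beta\,\bar w\cdot y .
\]
This proves \eqref{eq:grand}, and the case of equality gives $\sum_p\pi_p=R(F_Z,X)$. If the second condition of Definition~\ref{def:stable} holds, then $(w(F_S,y)-\bar w)\cdot y\geq0$, and \eqref{eq:grand} rules out the first. \qed

\subsection{Proof of Theorem \ref{th:sep}}

Each $G_p$ is a benefit function, and $\nabla G_p$ is the wage vector of $p$. Put $\beta_p=1-1/a_p$. By \eqref{eq:key}, her residual with team $y$ is $\beta_p(G_p(y)-\nabla G_p(y)\cdot y)$.

Apply Lemma~\ref{lem:pool} to the functions $G_p$. It gives a vector $\lambda$ such that all peers of class $i$ earn $\lambda_i$ and $x_p$ maximizes $G_p(y)-\lambda\cdot y$. Provider $p$ earns $\beta_p(G_p(x_p)-\lambda\cdot x_p)$. Any team $y$ that she can attract has $\nabla G_p(y)\cdot y\geq\lambda\cdot y$, so it leaves her at most $\beta_p(G_p(y)-\lambda\cdot y)$. Hence she cannot block.

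Now let all exponents equal $a<\infty$, and put $\phi(u)=f_p(ux_p)$. Integrating the inequality $f_p(y)\leq f_p(ux_p)+\nabla f_p(ux_p)\cdot(y-ux_p)$ against $\mu_a$ gives
\[
f_p(y)\leq\nabla G_p(x_p)\cdot(y-x_p)+\int\big(\phi(u)+(1-u)\phi'(u)\big)\ud\mu_a(u).
\]
The first term is at most $\lambda\cdot(y-x_p)$. The function $\phi$ is a nonnegative mixture of the functions $\min\{u,t\}$ with $0<t\leq1$. For such a function the integral equals
\[
t^a+t(1-t^a)=t\big(1+t^{a-1}(1-t)\big)\leq\rho(a)\,t .
\]
Therefore $f_p(y)\leq\lambda\cdot(y-x_p)+\rho(a)f_p(x_p)$. Summing over a split that attains $F_Z(X)$ proves \eqref{eq:poa}.

For tightness, take one class of mass $1$ and $0<t<1$. Let $f_1$ be $\min\{x,t\}$ with its corner smoothed, and let $f_2$ be linear with slope $w(f_1,1)$. The split $(1,0)$ maximizes $G_1+G_2$ by \eqref{eq:kkt}. As the smoothing vanishes, its worth tends to $t$, while $F_Z(1)$ tends to $t+t^a(1-t)$. The supremum of the ratio over $t$ is $\rho(a)$. \qed

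\subsection{Proof of Theorem \ref{th:neg}}

We first record that {\em blocking by a single provider survives small perturbations}. Suppose that $p$ blocks with $y$. Each class is paid at finitely many wage levels, and wages and residuals are continuous in the team. So for small $\delta>0$ she also blocks with $(1-\delta)y$, and all inequalities in Definition~\ref{def:stable} are then strict. They remain true after small changes in the masses, wages and payoffs involved.

\smallskip\noindent\underline{\bf The market}:
Let $\mu$ represent the mechanism, and put $m_j=\int u^j\ud\mu$. Since $\mu\neq0$ and $\mu(\{0\})=0$, we have $0<m_1\leq m_0\leq1$. If $m_0=1$, then $m_1=\int_0^1(1-\mu([0,t]))\ud t>1/2$, because $\mu$ is not Lebesgue measure. Define
\[
h(s)=bs-\tfrac12s^2,\qquad W(s)=bm_0-m_1s,\qquad\Pi(s)=b(1-m_0)s+(m_1-\tfrac12)s^2 .
\]
Here $W$ and $\Pi$ are the wage and the residual for the benefit function $h$. Fix $b\geq4$ so large that $\Pi'>0$ on $(0,3]$. The function $W$ is positive and strictly decreasing on $[0,3]$.

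There is an integer $n\geq1$ such that
\begin{equation}\label{eq:D}
D(s):=1-(n+1)m_n+\frac{nm_n\Pi'(s)}{m_1s}\neq0\qquad\text{for all }s>0 .
\end{equation}
If $m_0<1$, take $n=1$, which gives $D(s)=b(1-m_0)/s$. If $m_0=1$, define $a\in(1,\infty]$ by $1/a=1/m_1-1$. Then $D(s)=1-m_n(1+n/a)$. If this vanished for every $n$, then $\mu$ would have the same moments as $\mu_a$ and would equal $\mu_a$.

Let $X=(1,1)$. For each class $i$ there are two {\em specialists} with benefit function $h(3x_i)/3$. The fifth provider is the {\em generalist}, with
\[
f^\eps(x)=h(s)+\eps x_1s^n-K\eps^2x_1^2,\qquad s=x_1+x_2,\quad K=n^24^n .
\]
Its second derivative in a direction $v$, with $\theta=v_1+v_2$, is
\[
-\theta^2+2\eps ns^{n-1}v_1\theta+\eps n(n-1)x_1s^{n-2}\theta^2-2K\eps^2v_1^2 ,
\]
where the third term is absent for $n=1$. Since $s\leq2$, the second term is at most $(\theta^2+K\eps^2v_1^2)/2$. Hence $f^\eps$ is concave for small $\eps\geq0$. It is also increasing for small $\eps$, since $h'\geq2$ on $[0,2]$.

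Suppose that weakly stable outcomes exist along a sequence of positive $\eps$ tending to $0$. We derive a contradiction.

\smallskip\noindent\underline{\bf Step 1: Unperturbed coalitions}:
In a weakly stable outcome, consider a coalition that consists of specialists, or any coalition when $\eps=0$. Take an optimal split of its team. The {\em load} $\sigma$ of a specialist is three times her mass of her own class, and the load of the generalist is her total mass. A provider's marginal benefit from a class that she can use is $b-\sigma>0$. By \eqref{eq:kkt}, peers are assigned to a provider who cannot use them only if no member can use them. Such peers earn zero, and we count them as idle.

For the other peers, \eqref{eq:kkt} says that they work for providers of least load among the members who can use them. This property is preserved when the split is multiplied by $u\in[0,1]$. By Lemma~\ref{lem:pool}, the peers of a provider with load $\sigma$ therefore earn $\int(b-u\sigma)\ud\mu=W(\sigma)$. The residual is the sum of the members' stand-alone residuals, which are $\Pi(\sigma)/3$ for a specialist and $\Pi(\sigma)$ for the generalist.

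Each member can leave with slightly fewer of her own peers, which raises their wage, or with the empty team if her load is zero. So each is paid at least her stand-alone residual, and hence exactly that amount.

\smallskip\noindent\underline{\bf Step 2: The market with $\eps=0$}:
Take a weakly stable outcome for $\eps=0$. Let $\bar x$ be the generalist's part of the split and $\bar s=\bar x_1+\bar x_2$. We claim that
\begin{equation}\label{eq:mixed}
\bar x_1>0,\qquad\bar x_2>0,\qquad\bar s<1 .
\end{equation}

The two specialists of class $i$ have the same load $\sigma_i$. Otherwise the one with the smaller load would block with an intermediate load, recruited from the other's peers.

Next, $\sigma_i\geq\min\{\bar s,1\}$. Otherwise all peers of class $i$ who do not work for these specialists earn less than $W(\sigma_i)$. Their mass is $1-2\sigma_i/3>\sigma_i/3$, so a specialist would block with a slightly larger load recruited from them. Since $\bar s+\frac23(\sigma_1+\sigma_2)\leq2$, it follows that $\bar s<1$ and $\sigma_i\geq\bar s$.

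Finally, suppose that $\bar x_i=0$. If $\sigma_i>\bar s$, the whole of class $i$ earns less than $W(\bar s)$, and the generalist blocks with a slightly larger load from that class. If $\sigma_i=\bar s$, the idle peers of class $i$ have mass $1-2\bar s/3>\bar s/3$, and a specialist blocks with them. This proves \eqref{eq:mixed}. By \eqref{eq:kkt}, every specialist in the generalist's coalition has load $\bar s$.

\smallskip\noindent\underline{\bf Step 3: Passing to the limit}:
Return to the sequence of weakly stable outcomes. Provider payoffs are nonnegative, because the empty team is available, and so they are bounded. Along a subsequence the partition of providers is constant and the teams and payoffs converge. By Lemma~\ref{lem:pool} the wages converge too. The limit is an outcome for $\eps=0$, and it is weakly stable because blocking survives small perturbations. Step 2 applies to it.

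Let $S$ be the generalist's coalition. Write $y$ for its team and $w_1,w_2$ for its wages, all of which depend on $\eps$. Suppose that $S$ contains $3\Lambda_i$ specialists of class $i$, and put
\[
\Lambda=1+\Lambda_1+\Lambda_2,\qquad s=\frac{y_1+y_2}{\Lambda},\qquad x_i=y_i-\Lambda_is .
\]
Then $x_1+x_2=s$, $x\to\bar x$ and $w_i\to W(\bar s)>W(1)$.

For small $\eps$, no peer of class $i$ earns more than $w_i$. If some did, the best-paid ones would work outside $S$ for a specialist with some load $\sigma$, where $W(\sigma)>w_i$ and so $\sigma<1$. By Step 1 she earns $\Pi(\sigma)/3$. The peers of class $i$ who earn $W(\sigma)$ have mass at most $2\sigma/3$. The others earn less and have mass greater than $\sigma/3$, so she would block.

Consequently, any provider can recruit any mass up to $1$ of class $i$ if the resulting wage exceeds $w_i$. Let $\Gamma=\Pi\circ W^{-1}$, which is a polynomial. By considering loads slightly below $W^{-1}(w_i)$, we see that each specialist of class $i$ is paid at least $\Gamma(w_i)/3$. The generalist's payoff $\pi$ therefore satisfies
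\begin{equation}\label{eq:upper0}
\pi\leq R(F_S,y)-\Lambda_1\Gamma(w_1)-\Lambda_2\Gamma(w_2).
\end{equation}

\smallskip\noindent\underline{\bf Step 4: The generalist's payoff to first order}:
We compute an optimal split of $uy$ for $u\in[0,1]$. Give $u\xi$ to the generalist and load $u\tau_i$ to each specialist of class $i$ in $S$, where
\begin{equation}\label{eq:system}
\tau_i=\frac{b-\partial_if^\eps(u\xi)}{u},\qquad y_i=\xi_i+\Lambda_i\tau_i\qquad(i=1,2).
\end{equation}
Since $n\geq1$, each $\tau_i$ is a polynomial in $(\xi,u,\eps)$, equal to $\xi_1+\xi_2$ at $\eps=0$. At $\eps=0$ the equations for $\xi$ are linear, with determinant $\Lambda$ and solution $x$. By the implicit function theorem they have a solution with $\xi=x+O(\eps)$ and $\tau_i=s+O(\eps)$, uniformly in $u\in[0,1]$ and in $y$ near its limit. These quantities are positive by \eqref{eq:mixed}. The split satisfies \eqref{eq:kkt}, so $\partial_iF_S(uy)=b-u\tau_i$.

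Write $\simeq$ for equality up to a uniform error $O(\eps^2)$. The definition of $\tau_i$ gives
\[
\tau_2\simeq\xi_1+\xi_2-\eps nu^{n-1}x_1s^{n-1},\qquad\tau_2-\tau_1\simeq\eps u^{n-1}s^n .
\]
Adding the equations for $y_1$ and $y_2$ in \eqref{eq:system} then gives
\[
\Lambda_1\tau_1+(1+\Lambda_2)\tau_2\simeq\Lambda s-\eps nu^{n-1}x_1s^{n-1}.
\]
Since $w_i=\int(b-u\tau_i)\ud\mu=W(s)+O(\eps)$, we obtain
\begin{equation}\label{eq:wages}
w_1-w_2\simeq\eps m_ns^n,\qquad\Lambda_1w_1+(1+\Lambda_2)w_2\simeq\Lambda W(s)+\eps nm_nx_1s^{n-1}.
\end{equation}
As $\Gamma'(W(s))=-\Pi'(s)/m_1$, it follows that
\begin{equation}\label{eq:gamma}
\Lambda_1\Gamma(w_1)+(1+\Lambda_2)\Gamma(w_2)\simeq\Lambda\Pi(s)-\eps nm_nx_1s^{n-1}\,\frac{\Pi'(s)}{m_1}.
\end{equation}

For the residual, note that $y_1\tau_1+y_2\tau_2=s\big(\Lambda_1\tau_1+(1+\Lambda_2)\tau_2\big)-x_1(\tau_2-\tau_1)$. Hence
\[
y\cdot\nabla F_S(uy)\simeq\Lambda s(b-us)+\eps(n+1)u^nx_1s^n ,
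\]
and \eqref{eq:res} gives $R(F_S,y)\simeq\Lambda\Pi(s)+\eps(1-(n+1)m_n)x_1s^n$. Combining this with \eqref{eq:upper0} and \eqref{eq:gamma}, we find
\begin{equation}\label{eq:upper}
\pi\leq\Gamma(w_2)+\eps x_1s^nD(s)+O(\eps^2).
\end{equation}

\smallskip\noindent\underline{\bf Step 5: Two deviations}:
On teams of class 2 alone, $f^\eps$ equals $h$. By Step 3 the generalist can recruit any such team of mass slightly below $W^{-1}(w_2)\in(0,1)$. Thus
\begin{equation}\label{eq:low2}
\pi\geq\Gamma(w_2).
\end{equation}

With a team of class 1 alone, of mass $t$, she pays the wage $W(t)+\eps(n+1)m_nt^n-2K\eps^2m_1t$. For small $\eps$ this is strictly decreasing on $[0,1]$ and equals $w_1$ at some $t=s+O(\eps)\in(0,1)$. By \eqref{eq:wages}, this $t$ satisfies $W(t)\simeq w_2-\eps nm_ns^n$. Up to $O(\eps^2)$, her residual there is
\[
\Gamma(W(t))+\eps(1-(n+1)m_n)s^{n+1}\simeq\Gamma(w_2)+\eps s^{n+1}D(s).
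\]
She can recruit any slightly smaller team of class 1, so
\begin{equation}\label{eq:low1}
\pi\geq\Gamma(w_2)+\eps s^{n+1}D(s)-O(\eps^2).
\end{equation}

Compare \eqref{eq:upper} with \eqref{eq:low2} and \eqref{eq:low1}, divide by $\eps s^n$, and let $\eps\to0$. The result is
\[
\bar x_1D(\bar s)\geq\max\{0,\;\bar sD(\bar s)\}.
\]
This is impossible, because $0<\bar x_1<\bar s$ by \eqref{eq:mixed} and $D(\bar s)\neq0$ by \eqref{eq:D}. Hence the market has no weakly stable outcome for any sufficiently small $\eps>0$. \qed

\subsection{Proof of Theorem \ref{th:ad}}

\noindent\underline{\bf Reduction to the fluid limit}:
In the game of size $\eta$, consider a coalition of providers $S$ with $\eta x_i$ peers of each class $i$. Its worth is $\eta F_S(x)+o(1)$, uniformly in $x$. To see this, round an optimal split to adjacent multiples of $1/\eta$, keeping the total of each class. The first-order change in benefit is zero by \eqref{eq:kkt}, and the remainder is $o(1/\eta)$ by uniform continuity of the gradients. The marginal contribution of a peer of class $i$ is therefore $\partial_iF_S(x)+o(1)$.

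By Owen's formula \cite{Owen}, a player's Shapley value is the integral over $u\in[0,1]$ of his expected marginal contribution to a set that contains each other player independently with probability $u$. Let $T_u\subseteq S$ be a random set of providers drawn in this way. The sampled team is within $O(\eta^{-1/2})$ of $ux$ in expectation. Hence the A-D payoffs of the peers, and those of the providers divided by $\eta$, converge uniformly in $x$ to
\begin{equation}\label{eq:fluid}
\varphi_i=\int_0^1\E\big[\partial_iF_{T_u}(ux)\big]\ud u,\qquad
\varphi_p=\int_0^1\E\big[F_{T_u\cup\{p\}}(ux)-F_{T_u\setminus\{p\}}(ux)\big]\ud u .
\end{equation}
This is the formula of \cite[Theorem 1]{ChoYi} with several classes. For $|S|=1$ it gives the wage and residual of the fair mechanism $\mathrm{d}\mu=u\ud u$.

It suffices to construct a market in which every fluid coalition structure, paid by \eqref{eq:fluid}, is blocked by a single provider. Indeed, suppose that the conclusion of the theorem failed in that market for infinitely many $\eta$. A subsequence of the unblocked structures would have a fixed partition of providers and convergent teams. The limit would be blocked by a single provider. This blocking survives small perturbations, including rounding of the team, which is a contradiction.

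\smallskip\noindent\underline{\bf A class that separates two providers}:
Consider one class of mass $1$ and two providers with
\[
f_p(x)=1-(1+x)^{-2},\qquad f_q(x)=\frac x4-\frac{x^2}{40}.
\]
Both functions are strictly concave, so each provider's stand-alone wage is strictly decreasing in her team. Alone with mass $t$, provider $p$ earns $1-(1+t)^{-1}$ and pays the wage $(1+t)^{-2}$.

Suppose that $p$ and $q$ share a coalition with team $x$, so that all other peers earn zero. Put $r=1/(1+x)$. On $[0,1]$ we have $f_p'\geq1/4\geq f_q'\geq1/5$, and hence $F_{\{p,q\}}=f_p$. By \eqref{eq:fluid},
\[
\varphi_i=r^2+\int_0^1u(1-u)f_q'(ux)\ud u\leq r^2+\frac1{24},\qquad
\varphi_p=1-r-\int_0^1uf_q(ux)\ud u\leq1-r-\frac x{15}.
\]

If $x\geq1/2$, let $p$ leave with the mass $t\in(0,x)$ defined by $1/(1+t)=r+1/(48r)$. Her wage exceeds $r^2+1/24$, and she gains at least
\[
\frac x{15}-\frac{1+x}{48}=\frac{11x-5}{240}\geq\frac1{480}.
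\]
If $x\leq1/2$, then $\varphi_p\leq1/3-1/30$, because the bound on $\varphi_p$ increases with $x$. She can recruit mass $1/2$ of the peers who earn zero and obtain $1/3$. In both cases $p$ blocks with a gain of at least $1/480$.

\smallskip\noindent\underline{\bf The market}:
Component $0$ is the market of Theorem~\ref{th:neg} for $\mathrm{d}\mu=u\ud u$. Number the ten pairs of its providers $1,\dots,10$. Component $j\geq1$ is a new class of mass $1$ that only pair $j$ can use, with the two benefit functions above multiplied by $M_j$. Each provider's benefit is the sum over the components. Choose $M_1,\dots,M_{10}$ in turn so that $M_j/480$ exceeds the worth of the grand coalition in components $0,\dots,j-1$ together.

The pooled benefits and the provider payoffs in \eqref{eq:fluid} are sums over the components, and each wage depends only on its own component. In each component a provider's payoff lies between zero and the worth of the grand coalition. Providers who cannot use a component receive nothing from it and do not affect its payoffs.

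Take any fluid coalition structure. Let $j$ be the largest index of a pair that shares a coalition, with $j=0$ if the structure is separated. Within component $j$, some provider $p$ has a blocking team. For $j=0$ this is Theorem~\ref{th:neg}. For $j\geq1$ it was shown above, and her gain exceeds all that she earns from the components below $j$.

Let $p$ leave with this team and with no peers from the lower components. In each higher component that she can use, her partner is in another coalition, so her payoff and wage there are the stand-alone ones. She takes along a fraction $1-\delta$ of her coalition's peers of that class. This strictly raises their wage, at a cost to her that vanishes as $\delta\to0$. For small $\delta$, she and all the peers she takes gain strictly. Thus every fluid coalition structure is blocked by a single provider. \qed

\end{document}
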